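\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,bm}
\bibpunct{(}{)}{;}{a}{}{,}
\allowdisplaybreaks

\newtheorem{condition}{Condition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\def\bA{\mathbf{A}}\def\bB{\mathbf{B}}\def\bC{\mathbf{C}}\def\bD{\mathbf{D}}
\def\bE{\mathbf{E}}\def\bH{\mathbf{H}}\def\bI{\mathbf{I}}\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}\def\bU{\mathbf{U}}\def\bV{\mathbf{V}}\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}\def\bY{\mathbf{Y}}\def\bZ{\mathbf{Z}}
\def\ba{\mathbf{a}}\def\bh{\mathbf{h}}\def\bu{\mathbf{u}}\def\bv{\mathbf{v}}\def\bz{\mathbf{z}}
\def\bSigma{\bm\Sigma}\def\bOmega{\bm\Omega}\def\bPsi{\bm\Psi}\def\bXi{\bm\Xi}
\def\bmu{\bm\mu}\def\bve{\bm\varepsilon}\def\btau{\bm\tau}
\def\bone{\mathbf{1}}\def\cL{\mathcal{L}}\def\ve{\varepsilon}
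\DeclareMathOperator\Var{Var}\DeclareMathOperator\Cov{Cov}
\DeclareMathOperator\diag{diag}\DeclareMathOperator\tr{tr}\DeclareMathOperator\rank{rank}

\begin{document}

\title{SHELL: Absolute Abundance Recovery from Compositional Data under a Thin-Shell Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Compositional data omit the total abundance of each sample. The theory of large basis covariance and precision matrices avoids this difficulty through assumptions under which the overall scale hardly varies. We show that a scale that does vary can be recovered, sample by sample, from the compositions alone. The main requirement is that the basis, raised to a known power $\alpha\in(0,1]$, satisfy a thin-shell condition. Every log-concave distribution does so, with no restriction on sparsity, eigenvalues, or factor structure. Over the log-concave class, with $n$ samples and $p$ components, a closed-form estimator recovers the log-ratios of the totals at the minimax rate $\alpha^{-2}(1/n+1/p)$ in truncated squared error. The covariance matrix of the log-basis, which may be dense, is estimated entrywise at the minimax rate $\alpha^{-2}\{\sqrt{(\log p)/n}+1/\sqrt p\}$. The power cannot be left unknown in this class. For multinomial counts with $\alpha=1$, components that are of comparable size and not nearly collinear, and sufficiently many samples, consistent recovery as $p\to\infty$ is possible if and only if the sequencing depth grows faster than $\sqrt p$. Almost all counts may therefore be zero.
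\end{abstract}

\section{Introduction}
A sequencing experiment reports the proportions of the taxa in a microbial community, whereas most scientific questions concern their absolute abundances, known as the basis \citep{aitchison1982}. The two differ by one unobserved number per sample, the total abundance. This number can vary tenfold among healthy subjects and changes the associations found between taxa \citep{vandeputte2017}. Since it cancels on normalization, it is usually measured by a separate experiment or treated as an irreducible source of uncertainty \citep{nixon2022}.

High dimensionality offers some relief. Let $\bY$ be the $p$-vector of log-abundances, with covariance matrix $\bSigma_0$ and precision matrix $\bOmega_0$. \citet{cao2019} showed that a sparse $\bSigma_0$ becomes identifiable as $p\to\infty$. \citet{zhang2023} proved the same for a sparse $\bOmega_0$ with eigenvalues in a fixed interval $[1/R,R]$, and their CARE estimator has an identification error that vanishes as $p$ grows. This theory leaves three problems unresolved.

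\begin{enumerate}
\item Its assumptions nearly fix the missing scale. The average $\bar Y$ of the log-abundances has variance at most $\|\bSigma_0\|_{L_1}/p$ in the first setting and $R/p$ in the second. Communities that expand and contract as a whole are excluded.
\item Dense dependence is not covered. If all abundances contain a common additive factor, the entries of $\bSigma_0$ can stay at a fixed distance from those of the centered log-ratio covariance matrix, however large $p$ is.
\item Zero counts must be replaced by accurate positive estimates, which are unavailable when the sequencing is shallow.
\end{enumerate}

For a general log-normal basis the first two problems have no solution, because adding an independent normal variable to every coordinate of $\bY$ preserves both the model and the data. In their closing discussion, \citet{zhang2023} asked how dependence might be modeled with square root and power transformations in place of the logarithm. We show that this change has a consequence well beyond modeling: on a known power scale, a mild shape constraint makes the absolute abundances themselves recoverable, up to one unit common to all samples.

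The reason is geometric. Many high-dimensional random vectors, including all log-concave ones, lie close to the surface of the ellipsoid defined by their second moments. A composition specifies a ray from the origin, and a ray meets this surface only once. The ellipsoid is unknown, but it need not be estimated consistently. Any quadratic form of large effective rank will serve, and one can be computed from a few held-out compositions per component. We call the resulting method \emph{scale from held-out leverage} (SHELL).

Our main results are easiest to state when the basis raised to a known power $\alpha\in(0,1]$ has an arbitrary log-concave density. With $n$ samples, the log-ratio of any two totals is then estimated with truncated mean squared error of order $\alpha^{-2}(1/n+1/p)$. The matrix $\bSigma_0$ is estimated with entrywise error of order $\alpha^{-2}\{\sqrt{(\log p)/n}+1/\sqrt p\}$. Neither result involves sparsity or eigenvalue bounds, and both rates are minimax up to absolute constants. For $\alpha=1$, we also treat $m$ multinomial reads per sample. If the components are of comparable size and not nearly collinear, and $n$ is at least of order $\min(m,p)$, the minimax rate for the totals is $\min(1,1/p+p/m^2)$. The upper bounds hold under moment conditions weaker than log-concavity, which also cover the log-normal case of \citet{zhang2023}.

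\subsection{Related Work}
Network methods for compositional data generally rely on sparsity to remove the effect of normalization \citep{friedman2012,kurtz2015,cao2019,zhang2023}. \citet{he2020} used medians of means to extend the sparse covariance theory to heavy tails, and we use the same device. Normalization methods such as that of \citet{kumar2018} assume that most taxa do not change between samples. \citet{nishijima2025} predicted microbial loads from compositions by training on samples whose loads had been measured. Closer in spirit to our work, \citet{huber2002} calibrated microarrays jointly with a variance-stabilizing transformation, under a parametric error model in which most genes are unchanged. Models on power scales have been developed for compositions \citep{scealy2011} and for observed nonnegative data \citep{yu2019}. None of these works gives guarantees for recovering totals under unrestricted correlation.

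The mathematical precedents lie in robust statistics. \citet{elkaroui2010} estimated the radial variables of a high-dimensional elliptical model by concentration of the norm. \citet{zhang2016} showed that the weights in the scatter estimator of \citet{tyler1987} concentrate for Gaussian data, and \citet{romanov2023} extended this to several classes of centered distributions, including log-concave ones. The idea that a quadratic form reveals a scalar multiplier comes from this literature. Our contributions are the identifiability theory for compositions, a held-out estimator whose risk has no extraneous logarithms, the treatment of sparse counts, and the lower bounds. We rely on the thin-shell theorem of \citet{klartag2025} and the small-ball method of \citet{koltchinskii2015}.

\subsection{Organization of the Article}
Section \ref{sec:ident} specifies the model and proves identifiability. Section \ref{sec:method} defines the estimators, and Section \ref{sec:theory} gives their rates and the matching lower bounds. Section \ref{sec:zeros} treats zeros and states the limitations of the results. Section \ref{sec:disc} concludes. All proofs are in the supplementary materials that follow.

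We write $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_{\max}$, $\|\cdot\|_{L_1}$, and $\|\cdot\|_F$ for the largest absolute entry, largest absolute column sum, and Frobenius norm of a matrix. Powers and logarithms of vectors act componentwise, $\bone_p$ is the vector of ones, and $a\wedge b=\min(a,b)$. Errors on the log scale are measured by $\ell(t)=t^2\wedge1$. Throughout, $n,p\ge2$. The positive constants $C$ and $c$ may change from line to line, but never depend on $n$, $p$, $m$, or $\alpha$.

\section{Basis Specification and Identifiability}\label{sec:ident}
Let $\bW=(W_1,\dots,W_p)^T$ be a basis with nonnegative components and total $S=\sum_jW_j>0$, and let $\bX=\bW/S$ be its composition. Fix a known $\alpha\in(0,1]$ and define
\[
\bV=\bW^\alpha,\qquad T=\sum_{j=1}^pV_j,\qquad\bPsi=E(\bV\bV^T).
\]
The choices $\alpha=1$ and $\alpha=1/2$ give the original and square root scales. We assume that $\bV$ has finite fourth moments and that $\bPsi$ is nonsingular. When all $W_j>0$, we put $\bY=\log\bW$ and $\bSigma_0=(\sigma^0_{ij})=\Cov(\bY)$.

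The matrix $\bPsi^{-1}$ is a power-scale version of the compositional precision matrix
\[
\bOmega_c=\bOmega_0-\frac{\bOmega_0\bone_p\bone_p^T\bOmega_0}{\bone_p^T\bOmega_0\bone_p}
\]
of \citet[Theorem 1]{zhang2023}. Indeed, if $\bV$ has mean $\bmu$ and precision matrix $\bOmega_\alpha$, then
\[
\bPsi^{-1}=\bOmega_\alpha-\frac{\bOmega_\alpha\bmu\bmu^T\bOmega_\alpha}{1+\bmu^T\bOmega_\alpha\bmu},
\]
so that $\alpha^2\bPsi^{-1}\to\bOmega_c$ as $\alpha\to0$ for a fixed log-normal basis. The two matrices differ in one essential respect. The form $\bY^T\bOmega_c\bY$ does not depend on $S$, whereas $\bV^T\bPsi^{-1}\bV$ equals $S^{2\alpha}$ times a function of $\bX$. If the latter form is nearly constant, it determines $S$. This leads to our main condition, in which $\Lambda\ge1$ is a constant.

\begin{condition}[Thin shell]\label{cond:shell}
For every orthogonal projection $\bP$ on $\mathbb R^p$,
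\[
\Var(\|\bP\bPsi^{-1/2}\bV\|_2^2)\le\Lambda\rank(\bP).
\]
\end{condition}

The squared norm here has mean $\rank(\bP)$, so the condition asks only that its variance be of the same order as for a chi-squared variable. It is invariant under invertible linear maps of $\bV$. Some of our results use two further conditions, which limit how often abundances are extremely small or large.

\begin{condition}[Lower tail of the total]\label{cond:total}
For all $t>0$, $P(T\le tET)\le\Lambda t$.
\end{condition}

\begin{condition}[Log moments]\label{cond:log}
For all $j$, $W_j>0$ almost surely and $E|Y_j-EY_j|^4\le\Lambda\alpha^{-4}$.
\end{condition}

Let $\cL_p(\alpha)$ be the class of basis distributions for which $\bW^\alpha$ has a log-concave density on $\mathbb R^p$.

\begin{proposition}\label{prop:examples}
The conditions hold in the following cases.
\begin{enumerate}
\item[(a)] Every distribution in $\cL_p(\alpha)$ satisfies Conditions \ref{cond:shell}--\ref{cond:log} with an absolute constant $\Lambda$.
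\item[(b)] Let $\bV=\bmu+\bA\bve$, where $\bA$ has any number of columns and $\bve$ has independent components with mean $0$, variance $1$, and fourth moments at most $\kappa$. Then Condition \ref{cond:shell} holds with $\Lambda$ depending only on $\kappa$.
\item[(c)] Let $\bY$ be normal, with the eigenvalues of $\bSigma_0$ in $[1/R,R]$. Then Conditions \ref{cond:shell}--\ref{cond:log} hold for every $\alpha\in(0,1]$, with $\Lambda$ depending only on $R$.
\end{enumerate}
\end{proposition}

Part (a) includes truncated normal distributions with any covariance matrix, and more generally the interaction models with density proportional to $\prod_jv_j^{b_j-1}\exp(\ba^T\bv-\bv^T\bA\bv/2)$, where $b_j\ge1$ and $\bA$ is any positive definite matrix. It also includes uniform distributions on convex sets of feasible abundances. Part (b) allows feedback, any number of hidden factors, and a treatment indicator that shifts every component. Part (c) contains the log-normal case of \citet{zhang2023}, without the sparsity.

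For a nonzero positive semidefinite matrix $\bQ$, define its effective rank relative to the basis by $r(\bQ)=\tr(\bQ\bPsi)/\lambda_{\max}(\bQ\bPsi)$.

\begin{proposition}\label{prop:quad}
Under Condition \ref{cond:shell}, every nonzero positive semidefinite $\bQ$ satisfies
\[
E\biggl\{\frac{\bV^T\bQ\bV}{\tr(\bQ\bPsi)}-1\biggr\}^2\le\frac{\Lambda}{r(\bQ)}.
\]
\end{proposition}

Two bases may have very different second moment matrices, but there is always one $\bQ$ that has effective rank at least $p/4$ relative to both. This gives our identifiability result.

\begin{theorem}\label{thm:ident}
Let $\bW=S\bX$ and $\bW'=S'\bX$ be two bases of the same composition, each satisfying Condition \ref{cond:shell} with the same $\alpha$. Then there is a nonrandom $b$ such that
\[
E\,\ell\{\log(S/S')-b\}\le\frac{32\Lambda}{\alpha^2p}.
\]
\end{theorem}

Any two bases with the same compositional distribution can be coupled in this way. Thus the distribution of $\bX$ determines that of $\bW$, up to a change of unit and a random factor $1+O_p(\alpha^{-1}p^{-1/2})$. Taking $S'$ to be a conditionally independent copy of $S$ given $\bX$ shows in addition that the total is nearly a function of the composition.

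As an illustration, let $W_j=F+E_j$, where $F,E_1,\dots,E_p$ are independent standard exponential variables. This basis belongs to $\cL_p(1)$, and its total fluctuates by a factor of order one. The off-diagonal entries of $\bSigma_0$ equal a positive constant, while those of the centered log-ratio covariance matrix are $O(1/p)$. The information about $F$ lies instead in the evenness of each individual composition.

\section{Scale from Held-Out Leverage}\label{sec:method}
Let $\bW_1,\dots,\bW_n$ be independent copies of $\bW$, of which only the compositions $\bX_k$ are observed. Since the unit is not identifiable, we take the last sample as a reference and estimate
\[
\theta_k=\log(S_k/S_n),\qquad k=1,\dots,n-1.
\]
An estimate $\hat\theta_k$ gives the reconstruction $e^{\hat\theta_k}\bX_k$ of $\bW_k/S_n$, with the same relative error in all components. A single external measurement of $S_n$ would fix the unit.

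Let $L$ be a fixed integer with $L\ge4096(\Lambda+1)^2$; we have not tried to optimize this constant. Put $d=p\wedge\lfloor(n-1)/(2L)\rfloor$ and
\[
\bZ_k=(X_{k1}^\alpha,\dots,X_{kd}^\alpha)^T,\qquad t_k=\sum_{j=1}^pX_{kj}^\alpha.
\]
Choose disjoint training sets $I_1,I_2\subset\{1,\dots,n-1\}$ of size $Ld$, and compute the Moore--Penrose inverses
\[
\widehat\bQ_s=\biggl(\sum_{k\in I_s}t_k^{-2}\bZ_k\bZ_k^T\biggr)^+,\qquad s=1,2.
\]
The SHELL estimator is
\begin{equation}\label{eq:shell}
\hat\theta_k=\frac1{2\alpha}\log\frac{\bZ_n^T\widehat\bQ_s\bZ_n}{\bZ_k^T\widehat\bQ_s\bZ_k},
\end{equation}
where $s=2$ if $k\in I_1$ and $s=1$ otherwise. Here and below, an estimate is set to zero if its formula is undefined. A matrix indexed by a subset of the components is padded with zeros when it is regarded as a $p\times p$ matrix.

Each training vector is distorted by its own unknown total, and the training size is only proportional to $d$. Hence $\widehat\bQ_s$ is not a consistent estimator of an inverse second moment matrix. It does have the one property that Proposition \ref{prop:quad} requires.

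\begin{lemma}\label{lem:rank}
Suppose that Conditions \ref{cond:shell} and \ref{cond:total} hold and $d\ge1$. For each $s$, with probability at least $1-2e^{-cd}$, the $d\times d$ matrix $\widehat\bQ_s$ is nonsingular and $r(\widehat\bQ_s)\ge cd$, where $c$ depends only on $\Lambda$ and $L$.
\end{lemma}

To estimate $\bSigma_0$, we reconstruct the log-basis outside the first training set by
\[
\widehat\bY_k=\log\bX_k-\frac1{2\alpha}\log(\bZ_k^T\widehat\bQ_1\bZ_k)\bone_p,\qquad k\notin I_1.
\]
We divide these vectors into as many disjoint blocks as possible of size $b=\lfloor c_0\{p\wedge(n/\log p)\}\rfloor$, where $c_0>0$ is a small constant. The estimator $\widehat\bSigma$ is the entrywise median of the sample covariance matrices of the blocks, computed with divisor $b$, with its entries then clipped to $[-\sqrt\Lambda\alpha^{-2},\sqrt\Lambda\alpha^{-2}]$. Although only $d$ components are used to estimate the totals, $\widehat\bSigma$ covers all $p$ components.

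\section{Theoretical Properties}\label{sec:theory}
\subsection{Rates of Convergence}
We begin with the totals.

\begin{theorem}\label{thm:load}
Under Conditions \ref{cond:shell} and \ref{cond:total}, there is a constant $C$ depending only on $\Lambda$ and $L$ such that
\[
\max_{1\le k<n}E\,\ell(\hat\theta_k-\theta_k)\le\frac C{\alpha^2}\biggl(\frac1n+\frac1p\biggr).
\]
\end{theorem}

For fixed $\alpha$, the estimator is consistent whenever $n$ and $p$ both diverge, at any relative speed. The next result shows that the reconstruction is accurate enough for covariance estimation.

\begin{theorem}\label{thm:cov}
Suppose that Conditions \ref{cond:shell}--\ref{cond:log} hold and that $c_0$ is sufficiently small in terms of $\Lambda$ and $L$. Then, with probability at least $1-p^{-1}-Ce^{-c(n\wedge p)}$,
\[
\|\widehat\bSigma-\bSigma_0\|_{\max}\le\delta_{np}\equiv\frac C{\alpha^2}\biggl(\sqrt{\frac{\log p}n}+\frac1{\sqrt p}\biggr),
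\]
where $C$ and $c$ depend only on $\Lambda$, $L$, and $c_0$. A bound of the same order holds in expectation.
\end{theorem}

Sparsity is needed only if one wishes to invert the estimate, as it would be with an observed basis. Let $\widehat\bOmega$ be the CLIME estimator of \citet{cai2011}, computed from $\widehat\bSigma$ with tuning parameter $M_p\delta_{np}$.

\begin{corollary}\label{cor:prec}
In the setting of Theorem \ref{thm:cov}, suppose that $\bOmega_0=(\omega_{ij}^0)=\bSigma_0^{-1}$ satisfies $\|\bOmega_0\|_{L_1}\le M_p$ and $\max_j\sum_i|\omega^0_{ij}|^q\le s_0(p)$ for some $0\le q<1$. Then, with the same probability,
\[
\|\widehat\bOmega-\bOmega_0\|_{\max}\le4M_p^2\delta_{np},\qquad
\|\widehat\bOmega-\bOmega_0\|_2\le Cs_0(p)(M_p^2\delta_{np})^{1-q}.
\]
\end{corollary}

For fixed $\alpha$ and $M_p$ these are the rates of CARE, now without a lower bound on the eigenvalues of $\bOmega_0$. When $M_p$ diverges, our estimation term has the factor $M_p^2$ where CARE has $M_p$.

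\subsection{Minimax Optimality}
Every term in Theorems \ref{thm:load} and \ref{thm:cov} is necessary. In the next result, the infima range over all estimators based on $\bX_1,\dots,\bX_n$.

\begin{theorem}\label{thm:minimax}
For all $n,p\ge2$ and $\alpha\in(0,1]$, up to absolute constants,
\begin{align}
\inf_{\hat\theta}\sup_{\cL_p(\alpha)}E\,\ell(\hat\theta-\theta_1)&\asymp\min\biggl\{1,\frac1{\alpha^2}\biggl(\frac1n+\frac1p\biggr)\biggr\},\label{eq:mm1}\\
\inf_{\widehat\bSigma}\sup_{\cL_p(\alpha)}E\|\widehat\bSigma-\bSigma_0\|_{\max}&\asymp\frac1{\alpha^2}\min\biggl\{1,\sqrt{\frac{\log p}n}+\frac1{\sqrt p}\biggr\}.\label{eq:mm2}
\end{align}
\end{theorem}

By \eqref{eq:mm1}, the totals can be recovered uniformly over $\cL_p(\alpha)$ if and only if $\alpha^2(n\wedge p)\to\infty$. Since the logarithm is the limit of $(w^\alpha-1)/\alpha$ as $\alpha\to0$, the familiar impossibility on the log scale extends only to powers of order $(n\wedge p)^{-1/2}$.

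In \eqref{eq:mm2}, the term $\sqrt{(\log p)/n}$ is necessary even if the basis is observed. Normalization therefore costs only a constant factor once $p\log p\gtrsim n$. The term $1/\sqrt p$ is an identification error in the strict sense: the proof constructs two bases with identical compositions whose covariance matrices differ by that order. Thus the trade-off between identification and estimation described by \citet{zhang2023} holds sharply in a class with no sparsity.

We have taken the power as known, just as log-ratio methods take the logarithm as given. Over the log-concave classes this cannot be avoided.

\begin{proposition}\label{prop:power}
For distinct $\alpha,\alpha'\in(0,1]$, there is a constant $c(\alpha,\alpha')>0$ such that, for all $n,p\ge2$,
\[
\inf_{\hat\theta}\sup_{\cL_p(\alpha)\cup\cL_p(\alpha')}E\,\ell(\hat\theta-\theta_1)\ge c(\alpha,\alpha').
\]
\end{proposition}

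\section{Extensions to Sparse Count Data}\label{sec:zeros}
Theorems \ref{thm:ident} and \ref{thm:load} take no logarithms of individual components. They apply to structural zeros whenever their conditions hold. Sampling zeros require a different estimator.

\subsection{Sampling Zeros}
Let $\alpha=1$, and suppose that we observe only the counts $\bC_k\sim\text{Mult}(m,\bX_k)$ with $m\ge2$, drawn independently given the bases. Samples with greater depth may be subsampled to $m$ reads. Directions in which the basis barely varies are now hidden by sampling noise, so some control of the small eigenvalues is needed.

\begin{condition}[Comparable components]\label{cond:comp}
For a known set $J$ of components and a constant $K\ge1$,
\[
\max_{j\in J}EW_j^2\le K\lambda_{\min}(\bPsi_{JJ}).
\]
\end{condition}

The components in $J$ must be of similar size and not nearly collinear. The largest eigenvalue of their correlation matrix may still be of order $|J|$, as in the example of Section \ref{sec:ident}. The quantity
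\[
\nu=m\{\lambda_{\min}(\bPsi_{JJ})/ES^2\}^{1/2}
\]
measures the number of reads per component in $J$.

Take disjoint sets $I_1,I_2\subset\{1,\dots,n-1\}$ of size $\lfloor\{(n-1)\wedge|J|\}/2\rfloor$. Let $\widetilde\bQ_s$ be the orthogonal projection in $\mathbb R^J$ onto the orthogonal complement of the training subvectors $\bC_{k,J}$, $k\in I_s$. For a sample outside $I_s$, an unbiased estimator of $\bX_k^T\widetilde\bQ_s\bX_k$ is
\[
g_s(\bC_k)=\frac{\bC_k^T\widetilde\bQ_s\bC_k-\tr\{\widetilde\bQ_s\diag(\bC_k)\}}{m(m-1)}.
\]
With $s$ chosen as in \eqref{eq:shell}, we define $\tilde\theta_k=\frac12\log\{g_s(\bC_n)/g_s(\bC_k)\}$. Given $J$, this estimator has no tuning parameter and does not replace any zeros.

\begin{theorem}\label{thm:count}
Let $\alpha=1$. Under Conditions \ref{cond:shell} and \ref{cond:comp}, there is a constant $C$ depending only on $\Lambda$ and $K$ such that
\[
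\max_{1\le k<n}E\,\ell(\tilde\theta_k-\theta_k)\le C\biggl(\frac{1+\nu^{-1}}{n\wedge|J|}+\frac1{\nu^2|J|}\biggr).
\]
If $J=\{1,\dots,p\}$, the right-hand side is at most $C(1+p/m)/(n\wedge p\wedge m)$.
\end{theorem}

Let $\cL_p(1;K)$ consist of the distributions in $\cL_p(1)$ that satisfy Condition \ref{cond:comp} with $J=\{1,\dots,p\}$.

\begin{theorem}\label{thm:countlow}
For $K\ge20$ and all $n,p,m\ge2$, every estimator $\hat\theta$ based on $\bC_1,\dots,\bC_n$ satisfies
\[
\sup_{\cL_p(1;K)}E\,\ell(\hat\theta-\theta_1)\ge c\min\biggl(1,\frac1p+\frac p{m^2}\biggr),
\]
where $c$ is an absolute constant.
\end{theorem}

The two bounds match when $n\gtrsim m\wedge p$. In that regime the problem has two thresholds. A depth of order $p$, or about one read per component, gives the same rate as exact compositions. A depth $m\gg\sqrt p$ is necessary and sufficient for consistency as $p\to\infty$. Between the thresholds, the totals can be recovered even though the fraction of nonzero counts, which is at most $m/p$, tends to zero.

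\subsection{Limitations}
Condition \ref{cond:shell} concerns the unobserved basis, and compositions alone cannot confirm it. If each sample is multiplied by a further independent factor, such as a dilution, SHELL recovers the abundances before that multiplication. The power must come from subject knowledge or external calibration. For counts, we treat only $\alpha=1$, and we do not claim that Theorem \ref{thm:count} is optimal when $n\ll m\wedge p$. Finally, our results are theoretical. The constants are conservative, and we have not assessed performance on simulated or real data.

\section{Discussion}\label{sec:disc}
The blessing of dimensionality found by \citet{cao2019} and \citet{zhang2023} can be viewed as the concentration of a linear statistic, the average log-abundance. A single pervasive factor destroys that concentration. A suitably whitened quadratic statistic continues to concentrate under arbitrary correlation, and on a power scale it carries the total abundance. This is why the log-concave class permits recovery of individual totals and of dense covariance matrices.

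Two questions follow naturally. The example behind Proposition \ref{prop:power} has nearly collinear components, so the power might be learnable under log-concavity together with Condition \ref{cond:comp}. It would also be useful to determine the depth needed for $\alpha<1$, where the quadratic form is no longer a polynomial in the proportions.

\appendix
\section*{Supplementary Materials}
\section{Proofs}
We use standard symmetrization, contraction, and concentration inequalities as given in \citet{boucheron2013}. We also use the following elementary bound. If $t=(2\alpha)^{-1}\log(x/y)$ when $x,y>0$, and $t$ is arbitrary otherwise, then
\begin{equation}\label{eq:elem}
\ell(t)\le4\alpha^{-2}\{(x-1)^2+(y-1)^2\}.
\end{equation}
When $x$ and $y$ are both within $1/2$ of $1$, this follows from $|\log x|\le2|x-1|$. In all other cases the right-hand side is at least $1$.

\subsection{Proof of Proposition \ref{prop:examples}}
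Let $\bP$ have rank $r\ge1$, and put $\bU=\bP\bPsi^{-1/2}\bV$ and $\ba=E\bU$. Then $\ba\ba^T+\Cov(\bU)=\bP$, so $\|\ba\|_2\le1$ and $\Var(\ba^T\bU)\le1$. To verify Condition \ref{cond:shell}, it therefore suffices to prove that $\Var(\|\bU-\ba\|_2^2)\le Cr$.

For part (a), we use the theorem of \citet{klartag2025}: a log-concave vector $\bve$ in $\mathbb R^r$ with mean zero and identity covariance satisfies $\Var(\|\bve\|_2^2)\le Cr$ for an absolute constant $C$. Identify the range of $\bP$ with $\mathbb R^r$. Linear maps preserve log-concavity, so $\bU-\ba=(\bI_r-\ba\ba^T)^{1/2}\bve$ for such a vector $\bve$. Hence
\[
\|\bU-\ba\|_2^2=\|\bve\|_2^2-(\ba^T\bve)^2.
\]
Applying the theorem in dimensions $r$ and $1$ gives Condition \ref{cond:shell}.

Next, let $\xi\ge0$ have a log-concave density and mean $1$. Its survival function is log-concave, equals $1$ at $0$, and is at least $1/e$ at the mean \citep[Lemma 5.4]{lovasz2007}. Thus $P(\xi\le t)\le1-e^{-t}\le t$ for $0<t\le1$. Taking $\xi=T/ET$ gives Condition \ref{cond:total}. Together with Markov's inequality, the same bound yields $P(|\log\xi|>x)\le2e^{-x}$. Taking $\xi=V_j/EV_j$ gives Condition \ref{cond:log}.

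For part (b), write $\bU-\ba=\bB\bve$, where $\|\bB\|_2\le1$ and $\rank(\bB)\le r$. Independence gives $\Var(\bve^T\bH\bve)\le(\kappa+1)\|\bH\|_F^2$ for symmetric $\bH$. Take $\bH=\bB^T\bB$, for which $\|\bH\|_F^2\le r$.

For part (c), let $\tilde V_j=V_j/EV_j$ and $\ve_j=(\tilde V_j-1)/\alpha$. With $\circ$ denoting entrywise powers,
\[
\Cov(\bve)=\sum_{k\ge1}\alpha^{2k-2}\bSigma_0^{\circ k}/k!,
\]
whose eigenvalues lie in $[1/R,e^R]$ by the Schur product theorem. For a symmetric $\bH$ with columns $\bh_j$, the Gaussian Poincar\'e inequality gives
\[
\Var(\bve^T\bH\bve)\le4R\sum_jE\{\tilde V_j^2(\bh_j^T\bve)^2\}.
\]
We have $E\tilde V_j^2\le e^R$. Tilting the distribution by $\tilde V_j^2$ replaces $\ve_i$ by $\gamma_i\ve_i+(\gamma_i-1)/\alpha$, where $\gamma_i=\exp(2\alpha^2\sigma^0_{ij})\le e^{2R}$. Moreover,
\[
\sum_i(\gamma_i-1)^2/\alpha^2\le4e^{4R}\sum_i(\sigma^0_{ij})^2\le4R^2e^{4R}.
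\]
The $j$th expectation is therefore at most $C\|\bh_j\|_2^2$, and $\Var(\bve^T\bH\bve)\le C\|\bH\|_F^2$. Condition \ref{cond:shell} follows as in part (b), now with $\|\bB\|_2^2\le R$. Since $T/ET$ is a convex combination of the $\tilde V_j$, Jensen's inequality gives $E(ET/T)\le\max_jE\tilde V_j^{-1}\le e^R$, which implies Condition \ref{cond:total}. Finally, $E|Y_j-EY_j|^4\le3R^2$. \qed

\subsection{Proof of Proposition \ref{prop:quad}}
Let $\bU=\bPsi^{-1/2}\bV$ and $\bH=\bPsi^{1/2}\bQ\bPsi^{1/2}$, so that $\bV^T\bQ\bV=\bU^T\bH\bU$ has mean $\tr\bH$. Write $\bH=\int_0^{\|\bH\|_2}\bP_t\,dt$, where $\bP_t$ projects onto the eigenvectors with eigenvalues exceeding $t$. By the Minkowski and Cauchy--Schwarz inequalities,
\[
\{\Var(\bU^T\bH\bU)\}^{1/2}\le\int_0^{\|\bH\|_2}\{\Lambda\rank(\bP_t)\}^{1/2}\,dt\le(\Lambda\|\bH\|_2\tr\bH)^{1/2}.
\]
Dividing by $\tr\bH$ and squaring gives the result. \qed

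\subsection{Proof of Theorem \ref{thm:ident}}
Let $\bPsi'$ be the second moment matrix of $\bV'=(\bW')^\alpha$, and let $h_1,\dots,h_p>0$ be the eigenvalues of $\bPsi^{-1}\bPsi'$. Multiplying $\bW'$ by a constant changes only $b$. We may thus assume that at least half of the $h_i$ are at most $1$ and at least half are at least $1$.

Put $\bQ=(\bPsi+\bPsi')^{-1}$. The eigenvalues of $\bQ\bPsi$ are $1/(1+h_i)$, and those of $\bQ\bPsi'$ are $h_i/(1+h_i)$. In each case all eigenvalues are at most $1$ and their sum is at least $p/4$. By Proposition \ref{prop:quad}, the variables
\[
x=\frac{\bV^T\bQ\bV}{\tr(\bQ\bPsi)},\qquad y=\frac{\bV'^T\bQ\bV'}{\tr(\bQ\bPsi')}
\]
satisfy $E(x-1)^2\le4\Lambda/p$ and $E(y-1)^2\le4\Lambda/p$. Their ratio is a constant multiple of $(S/S')^{2\alpha}$, so \eqref{eq:elem} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:rank}}
Proposition \ref{prop:quad} with $\bQ=\bu\bu^T$ gives
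\begin{equation}\label{eq:kurt}
E(\bu^T\bV)^4\le(\Lambda+1)(\bu^T\bPsi\bu)^2.
\end{equation}
Let $\phi(t)=|t|\wedge1$ and $a=1/\{8(\Lambda+1)\}$. If $\bu^T\bPsi\bu=1$, the Paley--Zygmund inequality yields $P(|\bu^T\bV|\ge1/2)\ge9/\{16(\Lambda+1)\}$, and hence
\begin{equation}\label{eq:pz}
E\phi(\bu^T\bV)\ge2a.
\end{equation}
We need the following version of the small-ball argument of \citet{koltchinskii2015}.

\begin{lemma}\label{lem:ball}
Let $\bz_1,\dots,\bz_N$ be independent copies of a random vector $\bz$, and let $\mathcal T$ be a set of vectors of norm at most $\rho$. Suppose that $E\phi(\bu^T\bz)\ge a$ for all $\bu\in\mathcal T$ and that $\rho^2E\|\bz\|_2^2\le a^2N/64$. Then, with probability at least $1-e^{-a^2N/8}$,
\[
\frac1N\sum_{k=1}^N\phi(\bu^T\bz_k)\ge\frac a2\quad\text{for all }\bu\in\mathcal T.
\]
\end{lemma}

\begin{proof}
Let $\Delta=\sup_{\bu\in\mathcal T}\{E\phi(\bu^T\bz)-N^{-1}\sum_k\phi(\bu^T\bz_k)\}$. Symmetrization and contraction give $E\Delta\le2\rho(E\|\bz\|_2^2/N)^{1/2}\le a/4$. Since $0\le\phi\le1$, the bounded differences inequality gives $P(\Delta>a/2)\le e^{-a^2N/8}$.
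\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rank}]
Choose the unit so that $ET=1$, and put $N=Ld$. Let $\bV_{k,d}$ consist of the first $d$ components of $\bV_k$, let $\bPsi_d$ be its second moment matrix, and set $\bU_k=\bPsi_d^{-1/2}\bV_{k,d}$. Define
\[
\bA=\sum_{k\in I_s}T_k^{-2}\bU_k\bU_k^T.
\]
Since $\bZ_k/t_k=\bV_{k,d}/T_k$, we have $r(\widehat\bQ_s)=\lambda_{\min}(\bA)\tr(\bA^{-1})$ whenever $\bA$ is nonsingular. We bound the two factors in turn.

Apply Lemma \ref{lem:ball} to the unit sphere and $\bz_k=\bU_kI(T_k\le1/a)$. Its first hypothesis follows from \eqref{eq:pz} and $P(T>1/a)\le a$. Its second follows from $E\|\bz_k\|_2^2\le d$ and $L\ge64/a^2$. With probability at least $1-e^{-cd}$, every unit vector $\bu$ therefore satisfies
\[
\bu^T\bA\bu\ge a^2\sum_{k\in I_s}\phi(\bu^T\bz_k)^2\ge a^4N/4.
\]

For the second factor, put $\eta=1/\{8L(\Lambda+1)\}$, and call $k\in I_s$ exceptional if $T_k\le\eta$ or $\|\bU_k\|_2^2>d/\eta$. By Condition \ref{cond:total} and Markov's inequality, the expected number of exceptional indices is at most $N(\Lambda+1)\eta=d/8$. By Chernoff's bound, there are at most $d/2$ of them with probability at least $1-e^{-cd}$. On this event, choose orthonormal vectors $\bu_1,\dots,\bu_r$, with $r\ge d/2$, that are orthogonal to all exceptional $\bU_k$. Then $\sum_i\bu_i^T\bA\bu_i\le Nd/\eta^3$. On the intersection of the two events, the Cauchy--Schwarz inequality gives
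\[
\tr(\bA^{-1})\ge\sum_{i=1}^r\frac1{\bu_i^T\bA\bu_i}\ge\frac{r^2\eta^3}{Nd}\ge\frac{\eta^3d}{4N}.
\]
Thus $r(\widehat\bQ_s)\ge a^4\eta^3d/16$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:load}}
If $d=0$, then $n\le2L$ and the claim follows from $\ell\le1$. Otherwise, $d\ge(n\wedge p)/(8L)$. Fix $k$, and let $s$ be as in \eqref{eq:shell}. Condition on the bases in $I_s$, and suppose that the event of Lemma \ref{lem:rank} occurs. For $i\notin I_s$, independence and Proposition \ref{prop:quad} give
\begin{equation}\label{eq:q}
E(q_i-1)^2\le\frac Cd,\qquad\text{where }q_i=\frac{S_i^{2\alpha}\bZ_i^T\widehat\bQ_s\bZ_i}{\tr(\widehat\bQ_s\bPsi)}.
\end{equation}
Neither $k$ nor $n$ belongs to $I_s$, and $\hat\theta_k-\theta_k=(2\alpha)^{-1}\log(q_n/q_k)$. By \eqref{eq:elem}, the unconditional risk is at most $C/(\alpha^2d)+2e^{-cd}\le C/(\alpha^2d)$. \qed

\subsection{Proofs of Theorem \ref{thm:cov} and Corollary \ref{cor:prec}}
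Condition \ref{cond:log} implies that $\|\bSigma_0\|_{\max}\le\sqrt\Lambda\alpha^{-2}$, so clipping cannot increase the error. If $b=0$, then $\sqrt{(\log p)/n}+1/\sqrt p\ge\sqrt{c_0}$ and the result is immediate. Suppose that $b\ge1$. For small $c_0$, we then have $d\ge1$ and $b\le16Lc_0d$, and there are at least $(\log p)/(4c_0)$ blocks.

Condition on the bases in $I_1$ and on the event of Lemma \ref{lem:rank}. With $q_k$ as in \eqref{eq:q}, put $A_{kj}=\alpha(Y_{kj}-EY_{kj})$ and $e_k=-\frac12\log q_k$. Then $\alpha\widehat Y_{kj}$ equals $A_{kj}+e_k$ plus a term that does not depend on $k$.

Fix $i$, $j$, and a block $\mathcal B$, and let $s_{ij}$ be the sample covariance of $(A_{ki},A_{kj})$ over this block. By \eqref{eq:q}, Condition \ref{cond:log}, and the Markov and Chebyshev inequalities, with probability at least $3/4$,
\[
\sum_{k\in\mathcal B}(q_k-1)^2\le\frac{C_1b}d,\qquad
\sum_{k\in\mathcal B}(A_{ki}^2+A_{kj}^2)\le C_1b,\qquad
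|s_{ij}-\alpha^2\sigma^0_{ij}|\le\frac{C_1}{\sqrt b},
\]
where $C_1$ depends only on $\Lambda$ and $L$. Choose $c_0$ so small that $C_1b/d\le1/4$. The first inequality then implies $|q_k-1|\le1/2$, and hence $|e_k|\le|q_k-1|$, throughout the block. By the Cauchy--Schwarz inequality, adding $e_k$ to both coordinates changes the sample covariance by at most $2C_1/\sqrt d+C_1/d$. The block estimate of $\sigma^0_{ij}$ thus has error at most $C\alpha^{-2}b^{-1/2}$ with probability at least $3/4$.

The blocks are conditionally independent. By Hoeffding's inequality and a union bound, all the medians obey this error bound except with probability $p^2\exp\{-(\log p)/(32c_0)\}$, which is at most $p^{-1}$ if $c_0\le1/96$. Since $b^{-1/2}\le C\{\sqrt{(\log p)/n}+1/\sqrt p\}$, the probability bound follows. The bound in expectation follows because the error never exceeds $2\sqrt\Lambda\alpha^{-2}$.

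For the corollary, we use the deterministic Theorem 6 of \citet{cai2011}. For $\bOmega_0$ in the stated class and any tuning parameter $\lambda\ge M_p\|\widehat\bSigma-\bSigma_0\|_{\max}$, it bounds the entrywise error of CLIME by $4M_p\lambda$ and the spectral error by $Cs_0(p)(M_p\lambda)^{1-q}$. Take $\lambda=M_p\delta_{np}$. \qed

\subsection{Proof of Theorem \ref{thm:minimax}}
The upper bounds follow from Proposition \ref{prop:examples}(a), Theorems \ref{thm:load} and \ref{thm:cov}, and the boundedness of the two errors. We prove the lower bounds by three constructions.

\emph{Totals.} Let $r=n\wedge p$. Let $\bE\in\mathbb R^r$ have independent standard exponential components, and write $\bE=G\bD$, where $G$ is their sum. Then $G$ has the gamma distribution with shape $r$ and is independent of $\bD$. By Stirling's inequality, the density of $\log G$ is at most $r^re^{-r}/\Gamma(r)\le\sqrt{r/(2\pi)}$. For any random variable $\xi$ independent of $(G_1,G_n)$, the probability that $|\xi-\alpha^{-1}\log(G_1/G_n)|\le1/(2\alpha\sqrt r)$ is therefore at most $1/2$. Consequently,
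\begin{equation}\label{eq:gamma}
E\,\ell\{\xi-\alpha^{-1}\log(G_1/G_n)\}\ge\frac12\min\biggl(1,\frac1{4\alpha^2r}\biggr).
\end{equation}
Suppose that the first $r$ components of $\bV$ equal $\bE$. Then $\bX$ is a one-to-one function of $\bV/G$, and $\log S-\alpha^{-1}\log G$ is a known function of $\bX$. Estimating $\theta_1$ is then equivalent to estimating $\alpha^{-1}\log(G_1/G_n)$. If $p\le n$, take $\bV=\bE$ and apply \eqref{eq:gamma}.

If $p>n$, take $\bV=(\bE^T,(\bB\bE+\eta\bE')^T)^T$, where $\eta>0$, the vector $\bE'$ contains $p-n$ further independent standard exponential variables, and $\bB\in[0,1]^{(p-n)\times n}$. Each such distribution belongs to $\cL_p(\alpha)$. Give $\bB$ the uniform prior. The matrix $(\bD_1,\dots,\bD_n)$ is almost surely invertible, so the data are equivalent to this matrix together with
\[
\bB+\eta\bXi,\qquad\text{where }\bXi=(\bE'_1/G_1,\dots,\bE'_n/G_n)(\bD_1,\dots,\bD_n)^{-1}.
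\]
The matrix $\bB$ has a density and is independent of all the exponential variables. By continuity of translation in $L^1$ and dominated convergence, the joint law of $\{(\bD_k,G_k)_{k\le n},\bB+\eta\bXi\}$ converges in total variation to that of $\{(\bD_k,G_k)_{k\le n},\bB\}$ as $\eta\to0$. In the limit, the data are independent of $(G_1,G_n)$. Since $\ell$ is bounded, \eqref{eq:gamma} proves \eqref{eq:mm1}.

\emph{Identification error.} Let $\bV^0$ have independent components on $[0,1]$, the first with density proportional to $e^{-x^2/2}$ and the others uniform. Set
\[
t=\frac1{2\sqrt{p+1}},\qquad\bV^1=\frac{\bV^0}{1+tV_1^0}.
\]
The corresponding bases have identical compositions. The vector $\bV^1$ is supported on the convex set defined by $0\le v_1\le1/(1+t)$ and $0\le v_j\le1-tv_1$ for $j\ge2$. On this set, its negative log-density is, up to a constant,
\[
\frac{v_1^2}{2(1-tv_1)^2}+(p+1)\log(1-tv_1).
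\]
The first term has a power series with nonnegative coefficients, and so has second derivative at least $1$. The second derivative of the other term is at least $-(p+1)t^2(1+t)^2\ge-1$. Both bases therefore belong to $\cL_p(\alpha)$.

Now $\log V_2^1=\log V_2^0+\log(1-tV_1^1)$, and $V_2^0$ is independent of $V_1^1$. On $(0,1]$, the functions $\log v$ and $-\log(1-tv)$ have slopes at least $1$ and $t$. Expressing the covariance through two independent copies gives
\[
\Cov(\log V_1^1,\log V_2^1)\le-t\Var(V_1^1)\le-ct.
\]
The same covariance vanishes for $\bV^0$. Since $\bSigma_0=\alpha^{-2}\Cov(\log\bV)$, every estimator has risk at least $c\alpha^{-2}p^{-1/2}$ under one of the two distributions.

\emph{Estimation error.} The preceding bound settles \eqref{eq:mm2} for $p\le4$, so let $p\ge5$. For $j=2,\dots,p$ and $0\le\delta\le1$, let $\bV$ have the log-concave density on $[0,1]^p$ proportional to $\exp(-\|\bv\|_2^2/2+\delta v_1v_j)$. Its Kullback--Leibler divergence from the density with $\delta=0$ is at most $\delta^2$.

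The covariance of $\log V_1$ and $\log V_j$ is a smooth function of $\delta$ that does not depend on $p$. At $\delta=0$, it vanishes and has derivative $\{\Cov(\log V_1,V_1)\}^2>0$. All other off-diagonal covariances are zero. For $\delta=c\min\{1,\sqrt{(\log p)/n}\}$ with $c$ small, the $p-1$ matrices $\bSigma_0$ are thus separated by a constant multiple of $\alpha^{-2}\delta$. By Fano's inequality, any rule for identifying $j$ errs with average probability at least $1-(n\delta^2+\log2)/\log(p-1)\ge1/4$, even if the bases are observed. This proves \eqref{eq:mm2}. \qed

\subsection{Proof of Proposition \ref{prop:power}}
Let $F$ be uniform on $[1,2]$, and let $\bD$ be independent of $F$ and uniform on the unit simplex. Put $\bz=p\bD-\bone_p$. For $\beta\in\{\alpha,\alpha'\}$ and small $\eta>0$, define a basis by $\bW^\beta=F\bone_p+\beta\eta\bz$. This vector is uniform on a prism in the positive orthant, so the basis belongs to $\cL_p(\beta)$. Observing its composition is equivalent to observing
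\[
(\beta\eta)^{-1}(\bI_p-p^{-1}\bone_p\bone_p^T)\log(\bone_p+\beta\eta\bz/F).
\]
As $\eta\to0$, this function of $\bz$ converges to $\bz/F$ in $C^1$ on compact subsets of $\bone_p^\perp$. By a change of variables, its joint law with $F$ converges in total variation to that of $(\bz/F,F)$, which does not depend on $\beta$. Meanwhile, $\theta_1\to\beta^{-1}\log(F_1/F_n)$ uniformly. Since $\ell(x)+\ell(y)\ge\ell(x-y)/2$, the sum of the two risks of any estimator has limit inferior at least
\[
\frac12E\,\ell\{(1/\alpha-1/\alpha')\log(F_1/F_n)\}.
\]
This quantity is positive and does not depend on $n$ or $p$. \qed

\subsection{Proof of Theorem \ref{thm:count}}
In this proof, write $d=|J|$ and $N=|I_s|\le d/2$. The case $N=0$ is trivial, and otherwise $N\asymp n\wedge d$. Choose the unit so that $\lambda_{\min}(\bPsi_{JJ})=1$. Then $EW_j^2\le K$ for $j\in J$, and $(ES^2)^{1/2}=m/\nu$.

We first show that the projection removes all directions with a large second moment. This step is a form of the random section estimate of \citet{pajor1986}. Let $\bz=S\bC_J/m$. Given $\bW$, this vector has mean $\bW_J$ and covariance matrix at most $S\diag(\bW_J)/m$. Since $E(SW_j)\le Km/\nu$ for $j\in J$,
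\[
E\{\bu^T(\bz-\bW_J)\}^2\le K\|\bu\|_2^2/\nu,\qquad E\|\bz\|_2^2\le Kd(1+\nu^{-1}).
\]
With $a$ as in \eqref{eq:pz}, set
\[
\rho^2=\frac{a^2N}{64Kd(1+\nu^{-1})},\qquad\mathcal T=\{\bu:\bu^T\bPsi_{JJ}\bu=1,\ \|\bu\|_2\le\rho\}.
\]
For $\bu\in\mathcal T$, \eqref{eq:pz} gives $E\phi(\bu^T\bz)\ge2a-\rho(K/\nu)^{1/2}\ge a$. By Lemma \ref{lem:ball}, with probability at least $1-e^{-cN}$, no vector in $\mathcal T$ is orthogonal to all the training counts. On this event, every $\bu$ in the range of $\bQ=\widetilde\bQ_s$ satisfies $\bu^T\bPsi_{JJ}\bu\le\|\bu\|_2^2/\rho^2$. Therefore
\[
\lambda_{\max}(\bQ\bPsi)\le\rho^{-2},\qquad h\equiv\tr(\bQ\bPsi)\ge\rank(\bQ)\ge d/2.
\]
Condition on such a training sample. For an independent basis, Proposition \ref{prop:quad} gives
\begin{equation}\label{eq:bio}
E(\bW^T\bQ\bW/h-1)^2\le C(1+\nu^{-1})/N.
\end{equation}

It remains to control the sampling noise. Given $\bW$, the statistic $g_s(\bC)$ is a $U$-statistic in the $m$ reads, with kernel $(i,j)\mapsto Q_{ij}$ and mean $\bX^T\bQ\bX$. Hoeffding's variance formula yields
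\[
S^4\Var\{g_s(\bC)\mid\bW\}\le\frac{4S}m\sum_{i\in J}W_i(\bQ\bW)_i^2+\frac{4S^2}{m^2}\sum_{i,j\in J}Q_{ij}^2W_iW_j.
\]
Each term is a product of four linear forms in $\bW$. By H\"older's inequality and \eqref{eq:kurt}, the expectation of the right-hand side is at most
\[
C\nu^{-1}\tr(\bQ\bPsi\bQ)+C\nu^{-2}\|\bQ\|_F^2\le C(h/\nu+d/\nu^2).
\]
Combining this with \eqref{eq:bio} and $h\ge d/2\ge N$, we obtain
\[
E\{S^2g_s(\bC)/h-1\}^2\le C\biggl(\frac{1+\nu^{-1}}N+\frac1{\nu^2d}\biggr).
\]
Apply this bound to samples $k$ and $n$, use \eqref{eq:elem}, and add the failure probability $e^{-cN}\le C/N$. This proves the first assertion. If $J$ contains all components, then $ES^2\le Kp^2$ and $\nu^{-1}\le\sqrt Kp/m$, which gives the second. \qed

\subsection{Proof of Theorem \ref{thm:countlow}}
A basis of independent standard exponential variables belongs to $\cL_p(1;2)$. Counts can be simulated from compositions, so \eqref{eq:gamma} with $r=p$ gives the lower bound $c/p$.

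For the other term, let $\bW=F\bone_p+p\bD$, with $F$ and $\bD$ as in the proof of Proposition \ref{prop:power}. This distribution is uniform on a prism. It has $EW_j^2\le10$ and $\lambda_{\min}(\bPsi)=p/(p+1)\ge1/2$, and so belongs to $\cL_p(1;20)$. With $\ve=1/(1+F)\in[1/3,1/2]$, we have
\[
S=p/\ve,\qquad\bX=(1-\ve)\bone_p/p+\ve\bD.
\]
Let $P_\ve$ be the law of the ordered reads $(i_1,\dots,i_m)$ given $\ve$. Its mass function is $Ef(\bD)$, where $f(\bD)=\prod_{a=1}^mX_{i_a}$.

Put $\btau=(\tau_{ij})=\diag(\bD)-\bD\bD^T$. For every polynomial $f$, the Dirichlet distribution satisfies the Wright--Fisher stationarity identity
\[
E\{(p\bD-\bone_p)^T\nabla f(\bD)\}=E\tr\{\btau\nabla^2f(\bD)\},
\]
which can be checked on monomials using $E\prod_jD_j^{k_j}=(p-1)!\prod_jk_j!/(p-1+\sum_jk_j)!$. For our $f$, we have $\partial f/\partial\ve=(\ve p)^{-1}(p\bD-\bone_p)^T\nabla f$. Hence
\[
\frac\partial{\partial\ve}Ef(\bD)=E\{f(\bD)\psi\},\qquad\text{where }\psi=\frac\ve p\sum_{a\ne b}\frac{\tau_{i_ai_b}}{X_{i_a}X_{i_b}}.
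\]
The rows of $\btau$ sum to zero, so, given $\bD$, the variable $\psi$ is a degenerate $U$-statistic in the reads. Also, $X_j\ge\ve/p$, and $\|\btau\|_F^2\le\|\bD\|_2^2$ because $0\preceq\btau\preceq\diag(\bD)$. Under the joint law of $\bD$ and the reads,
\[
E\psi^2=\frac{2m(m-1)\ve^2}{p^2}E\sum_{i,j}\frac{\tau_{ij}^2}{X_iX_j}\le2m^2E\|\bD\|_2^2\le\frac{4m^2}p.
\]
The derivative of the mass function thus has $\ell_1$-norm at most $E|\psi|\le2m/\sqrt p$. It follows that the total variation distance between $P_\ve$ and $P_{\ve+\delta}$ is at most $\delta m/\sqrt p$.

Take $\delta=\min\{1/12,\sqrt p/(2m)\}$, and reveal the bases of all samples except the first. The problem reduces to estimating $\log\ve$ from one draw of $P_\ve$. For $\ve\in[1/3,5/12]$, the targets at $\ve$ and $\ve+\delta$ differ by at least $2\delta$, and the two laws are within total variation distance $1/2$. The two probabilities of an error of at least $\delta$ therefore sum to at least $1/2$. Since $\ve$ has density at least $4$ on $[1/3,1/2]$, integration shows that such an error has probability at least $1/12$. The risk is at least $\delta^2/12$, which completes the proof. \qed

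\end{document}
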